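\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\lo}{lo}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
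\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Attainable Error Bounds for the Value of Convex-Concave
Saddle-Point Problems with Bilinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H.~Ouyang proved that function values along a proximal gradient descent-ascent
algorithm approach the saddle value at the rate $O(1/K)$, and linearly under strong
convexity. We study how far any algorithm can improve on these estimates. We consider
$f_1(x)+\innp{Ax,y}-f_2(y)$ in unrestricted dimension, with known convex regularizers,
$\norm{A}\le L$, and $K$ evaluations of the gradient of the coupling. Suppose that a
deterministic method computes the saddle value with error at most
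$E(\norm{x^*},\norm{y^*})$, where $E$ is nondecreasing and $(x^*,y^*)$ is any
saddle-point. We show that $E$ must satisfy Young's inequality
$E(a,0)+E(0,b)\ge 2Lab/(2K+1)$. Conversely, this inequality implies that $8E$ is
attained by a method with unrestricted computation between evaluations. When
$\norm{x^*}\le R_1$ and $\norm{y^*}\le R_2$, the deterministic minimax error is
exactly $LR_1R_2/(2K+1)$, and an explicit proximal algorithm attains it. For strongly
convex regularizers we find the deterministic minimax error, over a ball weighted by
the moduli, within a factor of $10$, and hence the best linear rate. All lower bounds
hold for randomized methods with $K$ replaced by $2K$.
\end{abstract}

\section{Introduction}

Throughout, $\Hs_1$ and $\Hs_2$ denote real Hilbert spaces, and
$f_i:\Hs_i\to\R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous for
$i\in\{1,2\}$. Given a smooth convex-concave coupling $\Phi$, set
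\[
(\forall (x,y)\in\dom f_1\times\dom f_2)\quad f(x,y):=f_1(x)+\Phi(x,y)-f_2(y).
\]
A pair $(x^*,y^*)\in\dom f_1\times\dom f_2$ is a \emph{saddle-point} of $f$ when
\begin{equation}\label{eq:saddle}
(\forall (x,y)\in\dom f_1\times\dom f_2)\quad f(x^*,y)\le f(x^*,y^*)\le f(x,y^*).
\end{equation}
All saddle-points give the same number $f^*:=f(x^*,y^*)$, the \emph{saddle value}.
We ask how accurately this number can be computed from $K$ evaluations of $\nabla\Phi$.

We answer the question for bilinear couplings $\Phi(x,y)=\innp{Ax,y}$ with
$\norm{A}\le L$, with no restriction on the dimension. The lower bounds then apply to
every larger class of couplings. The upper bounds are proved for bilinear couplings only.

\subsection{Related Work}

Our starting point is the paper \cite{HOuyang} of H.~Ouyang. It adds to results of the
type found in \cite{BCS} the convergence $f(\hat x_K,\hat y_K)\to f^*$, where
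$(\hat x_K,\hat y_K)$ is a weighted average of the iterates of a proximal
descent-ascent scheme. Bilinear couplings are the case singled out in
\cite[Remark~3.9]{HOuyang}. In that case, with the origin as starting point, the two
works compare as follows.

\begin{enumerate}
\item For $\rho>0$ and step sizes $1/(4\rho L)$ and $\rho/(4L)$, the proof of
\cite[Theorem~3.11]{HOuyang} gives
\begin{equation}\label{eq:source}
\abs{f(\hat x_K,\hat y_K)-f^*}
=O\Big(\frac LK\big(\rho\norm{x^*}^2+\rho^{-1}\norm{y^*}^2\big)\Big).
\end{equation}
We describe, up to a factor of $8$, \emph{every} nondecreasing function
$E(\norm{x^*},\norm{y^*})$ that bounds the error of some deterministic method
(Theorem~\ref{thm:young}). The only obstruction is
\begin{equation}\label{eq:young}
(\forall a,b\in\R_+)\quad E(a,0)+E(0,b)\ge\frac{2L}{2K+1}\,ab.
\end{equation}
Thus \eqref{eq:source} cannot be lowered by more than a constant factor at any point
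without being raised at another. It can, however, be exchanged for bounds of a quite
different shape. For example, if $\norm{x^*}\le R$ is known, then the error
$8LR\norm{y^*}/(K+3)$ is attainable with no information about $\norm{y^*}$ and no
logarithmic loss. The methods behind these general bounds use few gradients, but we do
not claim that they are computationally efficient.

\item We also obtain exact constants for deterministic methods
(Theorem~\ref{thm:exact}). If $E$ is finite and homogeneous of degree two, then
\eqref{eq:young} is necessary and sufficient. If $\norm{x^*}\le R_1$ and
$\norm{y^*}\le R_2$, then the minimax error equals $LR_1R_2/(2K+1)$. In both cases the
optimal method is an explicit proximal algorithm.

\item For regularizers with moduli $\mu_1,\mu_2>0$, \cite[Theorem~3.14]{HOuyang} gives
linear convergence of the function values. We show that the deterministic minimax error
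under the condition $\mu_1\norm{x^*}^2+\mu_2\norm{y^*}^2\le D$ lies between $1/2$ and
$5$ times
\[
\frac{D}{\sinh\big((2K+1)\arsinh(\sqrt{\mu_1\mu_2}/L)\big)}
\]
(Theorem~\ref{thm:strong}). So the linear rate in \cite{HOuyang} can be improved by
replacing $\min\{\mu_1,\mu_2\}/4$ with $\sqrt{\mu_1\mu_2}$, and no deterministic method
does better.
\end{enumerate}
Our lower bounds also hold for the expected error of randomized methods, with $2K$ in
place of $K$.

The closest lower bounds concern the task of finding a good \emph{point}.
Y.~Ouyang and Xu \cite{OX} proved bounds of order $LR_1R_2/K$; see also \cite{LRS}.
Zhang, Hong, and Zhang \cite{ZHZ} treated the strongly convex case, and the linear
factor in (iii) already occurs in their bound for the duality gap. The hard instances in
\cite{OX,ZHZ} are rotations of one fixed problem. Their value is therefore known in
advance, and they give no lower bound for computing it. Exact complexities are known for
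linear equations \cite{Nemirovsky} and for smooth convex minimization \cite{Drori}. For
quadratic problems, estimating the value is classically done by Gauss quadrature
\cite{GM}. The effect of unknown distances is studied in \cite{CH} for stochastic
minimization, and \cite[Remark~2]{LRS} bounds from above the cost of misjudging the
ratio of the two distances in a saddle-point problem. In online learning, attainable
bounds are described by convex conjugation \cite{MO}.

We borrow several tools. The resisting oracle goes back to Nemirovsky
\cite{Nemirovsky}, and our simulation of randomized methods adapts the block Krylov
reduction of \cite{Chewi}. Our iteration is the Crank--Nicolson leapfrog scheme
\cite{LT}. It consists of two interlaced copies of the over-relaxed primal-dual method of
\cite{CP}, and its damped form comes from the splitting interpretation in \cite{OV}. Our
contribution to it is the estimate \eqref{eq:v} and its sharp analysis. The proof of
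Proposition~\ref{prop:young} combines a margin argument of perceptron type
\cite{Novikoff} with a pairing that resembles the quantum adversary bound of
\cite{Belovs}. Its new step is to treat all candidate values at once, which avoids a
binary search.

\subsection{Outline}

Section~\ref{sec:prelim} collects elementary facts. Section~\ref{sec:main} begins with
the oracle model, the algorithm, and the auxiliary results, including the hard
instances. The convex case is treated in Section~\ref{sec:convex} and the strongly
convex case in Section~\ref{sec:strong}.

\section{Preliminaries}\label{sec:prelim}

A function $g$ is \emph{convex with modulus} $\mu\ge0$ if $g-\frac\mu2\norm{\cdot}^2$
is convex. We write $\N=\{0,1,\dots\}$ and denote the indicator function of a set $C$
by $\iota_C$.

\begin{fact}[{\cite{BC}}]\label{fact:basic}
Let $\Hs$ be a real Hilbert space, and let $g:\Hs\to\R\cup\{+\infty\}$ be proper, lower
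semicontinuous, and convex with modulus $\mu\ge0$.
\begin{enumerate}
\item For $\tau>0$, we have $z=\Prox_{\tau g}(w)$ if and only if
$(w-z)/\tau\in\partial g(z)$.
\item If $u\in\partial g(z)$ and $u'\in\partial g(z')$, then
$\innp{u-u',z-z'}\ge\mu\norm{z-z'}^2$.
\item A nonempty closed convex set $P\subseteq\Hs$ has an element $\bar p$ of least
norm, and $\innp{p,\bar p}\ge\norm{\bar p}^2$ for every $p\in P$.
\end{enumerate}
\end{fact}

For a bounded linear operator $A:\Hs_1\to\Hs_2$, write
$f_A(x,y):=f_1(x)+\innp{Ax,y}-f_2(y)$, and let $f_A^*$ be its saddle value.

\begin{lemma}\label{lem:two}
Let $(x,y)$ be a saddle-point of $f_A$ and let $(x',y')$ be a saddle-point of $f_{A'}$.
Then
\[
f_{A'}^*-f_A^*\le\innp{(A'-A)x,y'}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:saddle}, $f_{A'}^*\le f_{A'}(x,y')$ and $f_A^*\ge f_A(x,y')$. Subtract.
\end{proof}

\section{Main Results}\label{sec:main}

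\subsection{Settings}

\begin{assumption}\label{ass}
The numbers $L>0$, $\mu_1\ge0$, $\mu_2\ge0$, and $K\in\N$ are fixed. Each $f_i$ is
proper, lower semicontinuous, and convex with modulus $\mu_i$. The function $f=f_A$ has
a saddle-point, and $\norm{A}\le L$.
\end{assumption}

A \emph{method} knows $L$, $f_1$, and $f_2$ completely, but not $A$. It makes at most
$K$ adaptively chosen \emph{calls}. A call at $(x,y)\in\Hs_1\times\Hs_2$ returns
$\nabla\Phi(x,y)=(A^*y,Ax)$. The method then outputs a number $v$. We impose no span
condition and no limit on computation between calls. Methods are deterministic unless we
say otherwise. The queries and the output of a \emph{randomized} method are measurable
functions of the previous answers and of a random seed.

\begin{definition}
An \emph{error bound} is a function $E:\R_+^2\to[0,+\infty]$ that is nondecreasing in
each variable. It is \emph{attainable} if, for all $\Hs_1,\Hs_2,f_1,f_2$, some method
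satisfies
\[
\abs{v-f_A^*}\le E(\norm{x^*},\norm{y^*})
\]
whenever Assumption~\ref{ass} holds and $(x^*,y^*)$ is a saddle-point of $f_A$. It is
\emph{attainable in expectation} if the same is true for a randomized method, with
$\mathbb{E}\abs{v-f_A^*}$ on the left.

Let $\Omega\subseteq\R_+^2$ be a set that is stable under decreasing either coordinate.
The \emph{minimax error} $\mathcal{E}(\Omega)$ is the infimum of all $\varepsilon\ge0$
for which $\varepsilon+\iota_\Omega$ is attainable. We define
$\mathcal{E}^{\rm ran}(\Omega)$ in the same way, using attainability in expectation.
\end{definition}

\begin{remark}\label{rem:model}
\begin{enumerate}
\item The model covers algorithms that output a point, since one further call evaluates
$f$ there. In particular, because $\nabla\Phi(0,0)=0$, the number
$f(\hat x_K,\hat y_K)$ of \cite{HOuyang} is computed with $K$ calls when the starting
point is the origin.

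\item For $\rho>0$, divide $f$ by $L$ and use the variables $\sqrt\rho\,x$ and
$y/\sqrt\rho$. The new coupling operator is $A/L$, the new moduli are $\mu_1/(\rho L)$
and $\mu_2\rho/L$, and errors are divided by $L$. So we may take $L=1$ in the proofs.

\item One call at $(\tilde x,\tilde y)$ moves the origin to that point. Indeed,
$f_A(\tilde x+x,\tilde y+y)$ has the coupling $\innp{Ax,y}$ and the regularizers
$f_1(\tilde x+x)+\innp{\tilde x+x,A^*\tilde y}$ and
$f_2(\tilde y+y)-\innp{A\tilde x,y}$, which are known after the call.
\end{enumerate}
\end{remark}

\subsection{Algorithm}

In this subsection and the next, $L=1$. On $\Hs_1\times\Hs_2$ put
\[
g(x,y):=f_1(x)+f_2(y)\quad\text{and}\quad B(x,y):=(A^*y,-Ax).
\]
Then $B^*=-B$ and $\norm{B}\le1$. By \eqref{eq:saddle}, $z^*=(x^*,y^*)$ is a
saddle-point exactly when $-Bz^*\in\partial g(z^*)$.

Fix $\kappa\in(0,1]$, set $\xi^{-1}=\xi^0=0$, and iterate, for $k\in\N$,
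\begin{equation}\label{eq:alg}
z^k=\Prox_{g/\kappa}\big(\xi^{k-1}-\kappa^{-1}B\xi^k\big),\qquad
\xi^{k+1}=(1+\kappa^2)z^k-\kappa^2\xi^{k-1}.
\end{equation}
Computing $z^0,\dots,z^k$ takes $k$ calls, namely those at $\xi^1,\dots,\xi^k$. Write
$z^k=(x^k,y^k)$ and $\xi^k=(s^k,t^k)$. For $\kappa=1$ the scheme reads
\begin{equation}\label{eq:alg1}
\begin{aligned}
x^k&=\Prox_{f_1}(s^{k-1}-A^*t^k), &\qquad s^{k+1}&=2x^k-s^{k-1},\\
y^k&=\Prox_{f_2}(t^{k-1}+As^k), & t^{k+1}&=2y^k-t^{k-1}.
\end{aligned}
\end{equation}
In this case let $\nu_0=\dots=\nu_{K-1}=2$ and $\nu_K=1$, and put
\[
\ell_k:=f_1(x^k)-f_2(y^k)+\innp{x^k,A^*t^k},\qquad
d_1:=x^K-s^{K-1},\qquad d_2:=y^K-t^{K-1}.
\]
Our estimate of the saddle value, which needs only the calls at $\xi^1,\dots,\xi^K$, is
\begin{equation}\label{eq:v}
v_K:=\frac1{2K+1}\Big(\sum_{k=0}^K\nu_k\ell_k+\innp{As^K,d_2}
+\frac12\norm{d_1}^2-\frac12\norm{d_2}^2\Big).
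\end{equation}

\subsection{Auxiliary Results}

We prove three upper bounds and then construct the hard instances.

\begin{proposition}\label{prop:value}
Let $(x^*,y^*)$ be a saddle-point of $f$. Then
\[
-\frac{\norm{y^*}^2}{2K+1}\le v_K-f^*\le\frac{\norm{x^*}^2}{2K+1}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:alg1} and Fact~\ref{fact:basic}(i),
\[
\tfrac12(s^{k-1}-s^{k+1})-A^*t^k\in\partial f_1(x^k),\qquad
\tfrac12(t^{k-1}-t^{k+1})+As^k\in\partial f_2(y^k).
\]
Set $\ell_k':=f_1(x^k)-f_2(y^k)+\innp{As^k,y^k}$ and
\begin{align*}
a_k&:=\tfrac14\norm{s^k-x^*}^2+\tfrac14\norm{s^{k-1}-x^*}^2
+\tfrac12\innp{Ax^*,t^k-t^{k-1}},\\
b_k&:=\tfrac14\norm{t^k-y^*}^2+\tfrac14\norm{t^{k-1}-y^*}^2
-\tfrac12\innp{A(s^k-s^{k-1}),y^*},\\
c_k&:=\tfrac12\innp{As^k,t^{k-1}}-\tfrac12\innp{As^{k-1},t^k}.
\end{align*}
Since $z^k=(\xi^{k-1}+\xi^{k+1})/2$, the subgradient inequalities and
\eqref{eq:saddle} give
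\begin{align*}
f^*\ge f(x^*,y^k)
&\ge\ell_k+\tfrac14\norm{s^{k+1}-x^*}^2-\tfrac14\norm{s^{k-1}-x^*}^2
+\innp{Ax^*,y^k-t^k}\\
&=\ell_k+(a_{k+1}-a_k),\\
f^*\le f(x^k,y^*)
&\le\ell_k'-\tfrac14\norm{t^{k+1}-y^*}^2+\tfrac14\norm{t^{k-1}-y^*}^2
+\innp{A(x^k-s^k),y^*}\\
&=\ell_k'-(b_{k+1}-b_k).
\end{align*}
Multiply by $\nu_k$ and sum. As $2a_0=\norm{x^*}^2$ and $2b_0=\norm{y^*}^2$, we get
\begin{equation}\label{eq:sandwich}
\sum_{k=0}^K\nu_k\ell_k+a_K+a_{K+1}-\norm{x^*}^2\le(2K+1)f^*
\le\sum_{k=0}^K\nu_k\ell_k'-b_K-b_{K+1}+\norm{y^*}^2.
\end{equation}
We have $s^{K\pm1}=x^K\pm d_1$ and $t^{K\pm1}=y^K\pm d_2$. Hence, using
$\abs{\innp{Ax,y}}\le\frac12\norm{x}^2+\frac12\norm{y}^2$,
\begin{align*}
a_K+a_{K+1}&=\tfrac12\norm{x^K-x^*}^2+\tfrac12\norm{d_1}^2
+\tfrac12\norm{s^K-x^*}^2+\innp{Ax^*,d_2}\\
&\ge\tfrac12\norm{d_1}^2-\tfrac12\norm{d_2}^2+\innp{As^K,d_2},\\
b_K+b_{K+1}&=\tfrac12\norm{y^K-y^*}^2+\tfrac12\norm{d_2}^2
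+\tfrac12\norm{t^K-y^*}^2-\innp{Ad_1,y^*}\\
&\ge\tfrac12\norm{d_2}^2-\tfrac12\norm{d_1}^2-\innp{Ad_1,t^K}.
\end{align*}
Finally, $\ell_k-\ell_k'=c_{k+1}-c_k$ and $c_0=0$, so
\[
\sum_{k=0}^K\nu_k(\ell_k-\ell_k')=c_K+c_{K+1}=\innp{Ad_1,t^K}-\innp{As^K,d_2}.
\]
Therefore the left side of \eqref{eq:sandwich} is at least $(2K+1)v_K-\norm{x^*}^2$,
and the right side is at most $(2K+1)v_K+\norm{y^*}^2$.
\end{proof}

\begin{proposition}\label{prop:contract}
Let $\mu_1=\mu_2=\sinh\omega$ with $\omega>0$, let $\kappa=e^{-\omega}$, and let $z^*$
be the saddle-point of $f$. Then \eqref{eq:alg} satisfies
\[
(\forall k\in\N)\quad
\norm{z^k-z^*}^2\le\frac{4\kappa^{2k+2}}{1+\kappa^2}\norm{z^*}^2.
\]
\end{proposition}

\begin{proof}
Put $\bar z^k:=z^k-z^*$, $\bar\xi^k:=\xi^k-z^*$,
$\pi_k:=\kappa\bar\xi^{k-1}-B\bar\xi^k$, and
$c:=\kappa+\sinh\omega=(1+\kappa^2)/(2\kappa)$. We have
$\kappa(\xi^{k-1}-z^k)-B\xi^k\in\partial g(z^k)$ and $-Bz^*\in\partial g(z^*)$.
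Fact~\ref{fact:basic}(ii) yields $\innp{\pi_k,\bar z^k}\ge c\norm{\bar z^k}^2$, and so
\begin{equation}\label{eq:firm}
c\norm{\bar z^k}\le\norm{\pi_k}\quad\text{and}\quad
\norm{2c\bar z^k-\pi_k}\le\norm{\pi_k}.
\end{equation}
By \eqref{eq:alg}, $2c\bar z^k-\pi_k=\kappa^{-1}\bar\xi^{k+1}+B\bar\xi^k$. Define
\[
G_k:=\kappa^2\norm{\bar\xi^{k-1}}^2+\norm{\bar\xi^k}^2
+2\kappa\innp{B\bar\xi^{k-1},\bar\xi^k}.
\]
Expanding the squares and using $B^*=-B$, we find
\[
G_k=\norm{\pi_k}^2+\norm{\bar\xi^k}^2-\norm{B\bar\xi^k}^2,\qquad
\kappa^{-2}G_{k+1}=\norm{2c\bar z^k-\pi_k}^2+\norm{\bar\xi^k}^2-\norm{B\bar\xi^k}^2.
\]
Thus \eqref{eq:firm} gives $G_{k+1}\le\kappa^2G_k$ and $c^2\norm{\bar z^k}^2\le G_k$.
Since $G_0=(1+\kappa^2)\norm{z^*}^2$, the claim follows.
\end{proof}

The next result replaces the two squares in Proposition~\ref{prop:value} by an arbitrary
pair of functions that satisfies Young's inequality.

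\begin{proposition}\label{prop:young}
Let $\varphi,\psi:\R_+\to[0,+\infty]$ satisfy $\varphi(a)+\psi(b)\ge8ab/(K+3)$ for all
$a,b\in\R_+$. Then there is a method whose output satisfies
\[
-\psi(\norm{y^*})\le v-f_A^*\le\varphi(\norm{x^*})
\]
for every $A$ with $\norm{A}\le1$ and every saddle-point $(x^*,y^*)$ of $f_A$ at which
both bounds are finite.
\end{proposition}

\begin{proof}
Let $m:=\lfloor K/2\rfloor$ and $c:=4/(m+2)\le8/(K+3)$. A \emph{candidate} is a triple
$I=(A,x,y)$ such that $\norm{A}\le1$, $(x,y)$ is a saddle-point of $f_A$, and
\[
\lo(I):=f_A^*-\psi(\norm{y})\quad\text{and}\quad\up(I):=f_A^*+\varphi(\norm{x})
\]
are finite. A candidate is \emph{alive} if its operator agrees with all answers received
so far. Write $\bar x:=x/\norm{x}$ and $\bar y:=y/\norm{y}$, with $\bar0:=0$.

Call an ordered pair of candidates $I=(A,x,y)$ and $I'=(A',x',y')$ a \emph{conflict} if
$\up(I)<\lo(I')$. For a conflict, Lemma~\ref{lem:two} gives
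$\innp{(A'-A)x,y'}>\varphi(\norm{x})+\psi(\norm{y'})\ge c\norm{x}\norm{y'}$. Hence
$x\ne0$, $y'\ne0$, and
\begin{equation}\label{eq:margin}
\innp{(A'-A)\bar x,\bar y'}>c.
\end{equation}
We describe $m$ stages, of two calls each, after which no two living candidates are in
conflict. The method then outputs the supremum of $\lo(I)$ over the living candidates,
or $0$ if there are none. This number lies in $[\lo(I),\up(I)]$ for every living $I$,
which is the assertion.

\emph{Step 1: removing the known directions.} At the start of a stage, let
$U\subseteq\Hs_1$ and $V\subseteq\Hs_2$ be the spans of the components of the previous
queries. The finite-dimensional subspaces
\[
S:=\{(u,Au):u\in U\}\quad\text{and}\quad T:=\{(A^*w,-w):w\in V\}
\]
are the same for all living candidates, and $S\perp T$. Let $\Pi$ be the orthogonal
projector onto $(S+T)^\perp$. For a living candidate $I=(A,x,y)$ set
\[
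p(I):=\Pi(\bar x,A\bar x)\quad\text{and}\quad q(I):=\Pi(A^*\bar y,-\bar y).
\]
If $I$ and $I'$ are alive, then $(\bar x,A\bar x)\perp T$ and
$(A'^*\bar y',-\bar y')\perp S$. Consequently
\begin{equation}\label{eq:pairing}
\innp{p(I),q(I')}=\innp{(\bar x,A\bar x),(A'^*\bar y',-\bar y')}
=\innp{(A'-A)\bar x,\bar y'}.
\end{equation}

\emph{Step 2: two convex sets that account for all conflicts.} For $r\in\R$ define,
with $I$ ranging over the living candidates,
\[
P_r:=\cconv\{p(I):\up(I)\le r\}\quad\text{and}\quad Q_r:=\cconv\{q(I):\lo(I)>r\}.
\]
By \eqref{eq:margin} and \eqref{eq:pairing}, $\innp{p,q}\ge c$ for all $p\in P_r$ and
$q\in Q_r$. Let $\Lambda$ be the set of those $r$ for which every $p\in P_r$ has
$\norm{p}^2\ge c$. If $r\notin\Lambda$, then every $q\in Q_r$ has $\norm{q}^2\ge c$, by
the Cauchy--Schwarz inequality. Each of the families $(P_r)$ and $(Q_r)$ is nested.
Therefore
\[
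P:=\overline{\textstyle\bigcup_{r\in\Lambda}P_r}\quad\text{and}\quad
Q:=\overline{\textstyle\bigcup_{r\notin\Lambda}Q_r}
\]
are closed convex subsets of $(S+T)^\perp$, and all their elements have squared norm at
least $c$. If $(I,I')$ is a conflict of living candidates, then the choice $r=\up(I)$
shows that
\begin{equation}\label{eq:either}
p(I)\in P\quad\text{or}\quad q(I')\in Q.
\end{equation}

\emph{Step 3: the two calls.} Let $\bar p=(p_1,p_2)$ and $\bar q=(q_1,q_2)$ be the
elements of least norm of $P$ and $Q$, taking $0$ for an empty set. The first call is at
$(q_1,p_2)$. Its answer determines
\[
s:=p_1+A^*p_2\quad\text{and}\quad t:=Aq_1-q_2,
\]
and the second call is at $(s,t)$. Since $\bar p\perp S$ and $\bar q\perp T$, we have
$s\perp U$ and $t\perp V$. Also $\norm{s}^2\le2\norm{\bar p}^2$ and
$\norm{t}^2\le2\norm{\bar q}^2$.

Suppose that $I$ is still alive after these calls and that $p(I)\in P$. By
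Fact~\ref{fact:basic}(iii), $\innp{\bar x,s}=\innp{p(I),\bar p}\ge\norm{\bar p}^2\ge c$.
Hence
\[
\dist^2(\bar x,U+\R s)=\dist^2(\bar x,U)-\frac{\innp{\bar x,s}^2}{\norm{s}^2}
\le\dist^2(\bar x,U)-\frac c2.
\]
Likewise, if $I'$ is still alive and $q(I')\in Q$, then
$\innp{\bar y',t}=\innp{q(I'),\bar q}\ge\norm{\bar q}^2\ge c$, and so
$\dist^2(\bar y',V+\R t)\le\dist^2(\bar y',V)-c/2$.

\emph{Step 4: no conflict survives.} Suppose that both members of a conflict $(I,I')$
are alive after $m$ stages. The quantity $\dist^2(\bar x,U)+\dist^2(\bar y',V)$ starts
at $2$. By \eqref{eq:either} and Step~3, it drops by at least $c/2$ in every stage. At
the end, $A'-A$ vanishes on $U$, its adjoint vanishes on $V$, and $\norm{A'-A}\le2$. Thus
\[
\innp{(A'-A)\bar x,\bar y'}\le2\dist(\bar x,U)\dist(\bar y',V)\le2-\frac{mc}2=c,
\]
which contradicts \eqref{eq:margin}.
\end{proof}

We turn to the hard instances. The coupling is a path, with one regularizer acting at
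each end. The value will depend on the sign of the middle edge, which a method cannot
reach in time from either end.

Let $n$ be an odd positive integer, $w_0=w_n=\frac12$, and $w_j=1$ for $0<j<n$. For
$\zeta=(\zeta_0,\dots,\zeta_n)$, regard the coordinates with even index as the
minimizing variable and those with odd index as the maximizing variable. Put
\[
\abs{\zeta}_x^2:=\sum_{j\text{ even}}w_j\zeta_j^2,\qquad
\abs{\zeta}_y^2:=\sum_{j\text{ odd}}w_j\zeta_j^2,\qquad
\Psi(\zeta):=\frac12\sum_{j=1}^n(-1)^{j-1}\zeta_{j-1}\zeta_j.
\]
Since $\abs{\Psi(\zeta)}\le\frac14\sum_{j=1}^n(\zeta_{j-1}^2+\zeta_j^2)
=\frac12(\abs{\zeta}_x^2+\abs{\zeta}_y^2)$, the bilinear form $\Psi$ has norm at most
$1$. For $\mu\ge0$ and proper lower semicontinuous convex functions $h_1,h_2$ on $\R$,
define
\begin{equation}\label{eq:F}
F_\pm(\zeta):=h_1(\zeta_0)+\frac\mu2\abs{\zeta}_x^2+\Psi(\zeta)
-h_2(\pm\zeta_n)-\frac\mu2\abs{\zeta}_y^2.
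\end{equation}

\begin{lemma}\label{lem:hard}
Let $\mu_1=\mu_2=\mu$, and suppose that $F_+$ and $F_-$ have saddle-points $\zeta^+$ and
$\zeta^-$. Then
\begin{equation}\label{eq:hard}
E(\abs{\zeta^+}_x,\abs{\zeta^+}_y)+E(\abs{\zeta^-}_x,\abs{\zeta^-}_y)
\ge\abs{F_+(\zeta^+)-F_-(\zeta^-)}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $E$ is attainable and $n=2K+1$.
\item $E$ is attainable in expectation and $n=4K+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we fix unit vectors $e_0\in\Hs_1$ and $e_n\in\Hs_2$ and give the method
the regularizers
\[
f_1(x)=h_1(\sqrt2\innp{x,e_0})+\frac\mu2\norm{x}^2,\qquad
f_2(y)=h_2(\sqrt2\innp{y,e_n})+\frac\mu2\norm{y}^2.
\]

(i): Take $\Hs_1=\Hs_2=\R^{2K+1}$. We shall choose orthonormal vectors
$e_0,e_2,\dots,e_{n-1}$ in $\Hs_1$ and $e_1,e_3,\dots,e_n$ in $\Hs_2$. Given these, let
$\zeta_j:=\innp{x,e_j}/\sqrt{w_j}$ for even $j$ and $\zeta_j:=\innp{y,e_j}/\sqrt{w_j}$
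for odd $j$, and define $A_+$ by $\innp{A_+x,y}=\Psi(\zeta)$. Define $A_-$ in the same
way after replacing $e_j$ by $-e_j$ for all $j>K$. The two couplings differ only in the
sign of the term $\zeta_K\zeta_{K+1}$. In its own coordinates, $f_{A_\pm}$ equals
$F_\pm$ plus $\frac\mu2\norm{x_\perp}^2-\frac\mu2\norm{y_\perp}^2$, where $x_\perp$ and
$y_\perp$ are the components orthogonal to the vectors $e_j$. So $f_{A_\pm}$ has the
value $F_\pm(\zeta^\pm)$ and a saddle-point whose components have norms
$\abs{\zeta^\pm}_x$ and $\abs{\zeta^\pm}_y$.

When the method makes its $k$th query, $1\le k\le K$, choose $e_k$ and $e_{n-k}$
orthogonal to the vectors already chosen and to the first $k$ queries. These two vectors
lie in different spaces, and each must satisfy at most $2k\le2K$ orthogonality
conditions, so the choice is possible. Whatever is chosen later under this rule, the
$k$th query has $\zeta_j=0$ for $k\le j\le n-k$. Hence the gradient at this query
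involves only the vectors chosen so far, and the term $\zeta_K\zeta_{K+1}$ does not
contribute to it. The answers are therefore well defined and are the same for $A_+$ and
$A_-$. So is the output, and \eqref{eq:hard} follows from the triangle inequality.

(ii): By (i) we may assume $K\ge1$. Let $d$ be large. Let $\Hs_1$ and $\Hs_2$ be direct
sums of blocks $\R^d$, indexed by the even and the odd $j\in\{0,\dots,n\}$,
respectively. Let $A_0$ be the matrix of $\Psi$ in the coordinates $\sqrt{w_j}\zeta_j$,
tensored with the identity of $\R^d$, and let $B_0(x,y):=(A_0^*y,-A_0x)$. Then $B_0$
maps each block into the sum of the adjacent blocks. Let $u_0$ and $u_n$ be the first
coordinate vectors of blocks $0$ and $n$.

For a given sign, draw independent uniformly distributed orthogonal maps $O_1$ of
$\Hs_1$ and $O_2$ of $\Hs_2$, subject to $O_1u_0=e_0$ and $O_2(\pm u_n)=e_n$. Put
$A:=O_2A_0O_1^*$. Then $f_A$ is isometric to the direct sum of $F_\pm$ and $d-1$ copies
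of \eqref{eq:F} with $h_1=h_2=0$. These copies have the saddle-point $0$. So the value
and the saddle-point norms are as in (i). We claim that the total variation distance
$\delta_d$ between the laws of the output for the two signs tends to $0$ as
$d\to\infty$, uniformly over methods. The two expected errors add up to at least
$(1-\delta_d)\abs{F_+(\zeta^+)-F_-(\zeta^-)}$, so the claim implies \eqref{eq:hard}.

Let $g_1,\dots,g_{2K}$ be independent standard Gaussian vectors, $K$ in each of the two
spaces. Let $\Gamma_\pm$ be the Gram matrix of the family
\begin{equation}\label{eq:family}
B_0^iu,\qquad0\le i\le K,\quad u\in\{u_0,\pm u_n,g_1,\dots,g_{2K}\}.
\end{equation}
We generate $O_1$ and $O_2$ gradually. For each space we keep an orthonormal list of
\emph{sources} together with their \emph{images}, starting with $u_0\mapsto e_0$ and
$\pm u_n\mapsto e_n$. A call is processed in two steps.
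\begin{itemize}
\item For each of the two query vectors, consider its component orthogonal to the listed
images. If it is nonzero, normalize it and list it as a new image. Its source is the
normalized component, orthogonal to the listed sources, of an unused $g_l$ from that
space.
\item Apply $A_0$ or $A_0^*$ to the preimage of each query vector, and consider the
component of the result orthogonal to the listed sources. If it is nonzero, normalize it
and list it as a new source. Its image is a uniformly random unit vector orthogonal to
the listed images. The lists now determine the answer.
\end{itemize}
Conditionally on the lists, $O_1$ and $O_2$ restrict to independent uniformly distributed
isometries between the orthogonal complements, by the invariance of Haar measure. By
induction, the procedure therefore produces answers with the correct law. After $k$
calls, every source is a linear combination of vectors \eqref{eq:family} with $i\le k$.
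All coefficients, and hence all answers, are computed from $\Gamma_\pm$ and independent
randomness by a rule that does not involve the sign. So $\delta_d$ is at most the total
variation distance between $\Gamma_+$ and $\Gamma_-$.

Let $Z$ be the $r\times d$ matrix whose rows are the blocks of $g_1,\dots,g_{2K}$, where
$r=2K(2K+1)$. Let $W:=ZZ^\top$, and let $\eta$ be the first column of $Z$. Up to fixed
signs, the entries of $\Gamma_\pm$ have the form $\innp{u,B_0^iu'}$ with $i\le2K$.
\begin{itemize}
\item Those involving two Gaussian vectors are functions of $W$.
\item Those involving no Gaussian vector do not depend on the sign, because
$\innp{u_0,B_0^iu_n}=0$.
\item The entry $\innp{u_0,B_0^ig_l}$ is linear in the coordinates of $\eta$ that come
from blocks $j\le2K$. The entry $\innp{u_n,B_0^ig_l}$ is linear in those that come from
blocks $j\ge2K+1$.
\end{itemize}
Hence $\Gamma_+=\Gamma(W,\eta)$ and $\Gamma_-=\Gamma(W,J\eta)$ for one function $\Gamma$
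and one diagonal sign matrix $J$.

The law of $Z$ is invariant under orthogonal maps acting on the right. So, given $W$,
the vector $\eta$ is distributed as $(W/d)^{1/2}\sqrt d\,\chi$, where $\chi$ consists of
$r$ coordinates of a uniformly random unit vector of $\R^d$. The density of
$\sqrt d\,\chi$ is proportional to $(1-\norm{\cdot}^2/d)_+^{(d-r-2)/2}$, and it tends to
the standard Gaussian density locally uniformly. Moreover, $W/d$ tends to the identity in
probability. By Scheff\'e's lemma, the total variation distance between the conditional
law of $\eta$ and the standard Gaussian law tends to $0$ in probability, and hence in
mean. The standard Gaussian law is invariant under $J$. So the distance between
$(W,\eta)$ and $(W,J\eta)$ tends to $0$, which proves the claim.
\end{proof}

\subsection{Error Bounds under Convex Assumptions}\label{sec:convex}

We return to a general $L>0$.

\begin{theorem}\label{thm:young}
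Let $\mu_1=\mu_2=0$ in Assumption~\ref{ass}, and let $E$ be an error bound.
\begin{enumerate}
\item If $E$ is attainable, then $E(a,0)+E(0,b)\ge2Lab/(2K+1)$ for all $a,b\in\R_+$.
\item If $E$ is attainable in expectation, then $E(a,0)+E(0,b)\ge2Lab/(4K+1)$ for all
$a,b\in\R_+$.
\item If $E(a,0)+E(0,b)\ge8Lab/(K+3)$ for all $a,b\in\R_+$, then $E$ is attainable.
\end{enumerate}
In particular, $8E$ is attainable whenever $E$ satisfies the inequality in {\rm(i)}, and
$16E$ is attainable whenever $E$ satisfies the inequality in {\rm(ii)}.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:model}(ii), let $L=1$.

(i) and (ii): We may assume $a,b>0$. Put $\alpha:=a\sqrt{2/n}$ and
$\beta:=b\sqrt{2/n}$. In \eqref{eq:F} take $\mu=0$ and
\[
h_1(s):=\iota_{[0,\alpha]}(s)-\tfrac12\beta s,\qquad
h_2(t):=\iota_{[0,\beta]}(t)-\tfrac12\alpha t.
\]
The sum defining $\Psi$ telescopes in two situations. It equals $\beta\zeta_0/2$ if all
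odd coordinates equal $\beta$, and it equals $\alpha\zeta_n/2$ if all even coordinates
equal $\alpha$.

Let $\zeta^+$ have even coordinates $0$ and odd coordinates $\beta$. With these odd
coordinates fixed, $F_+$ is constant and equal to $\alpha\beta/2$ on its domain. With
these even coordinates fixed, $F_+=-h_2(\zeta_n)\le\alpha\beta/2$. So $\zeta^+$ is a
saddle-point of $F_+$, with value $\alpha\beta/2$.

Let $\zeta^-$ have even coordinates $\alpha$ and odd coordinates $0$. With these even
coordinates fixed, $F_-$ is constant and equal to $-\alpha\beta/2$ on its domain. With
these odd coordinates fixed, $F_-=h_1(\zeta_0)\ge-\alpha\beta/2$. So $\zeta^-$ is a
saddle-point of $F_-$, with value $-\alpha\beta/2$.

The weights $w_j$ of either parity sum to $n/2$. The norms of the components are
therefore $(0,b)$ for $\zeta^+$ and $(a,0)$ for $\zeta^-$. Lemma~\ref{lem:hard} gives
$E(a,0)+E(0,b)\ge\alpha\beta=2ab/n$, with $n=2K+1$ in (i) and $n=4K+1$ in (ii).

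(iii): Apply Proposition~\ref{prop:young} with $\varphi=E(\cdot,0)$ and
$\psi=E(0,\cdot)$, and note that $\max\{\varphi(a),\psi(b)\}\le E(a,b)$.
\end{proof}

\begin{corollary}\label{cor}
Let $\mu_1=\mu_2=0$ in Assumption~\ref{ass}.
\begin{enumerate}
\item Let $R>0$ and $C\ge0$. The bound $E(a,b)=CLRb+\iota_{[0,R]}(a)$ is attainable if
$C\ge8/(K+3)$, and it is not attainable if $C<2/(2K+1)$.
\item Let $p,q>0$. Some multiple of $a^p+b^q$ is attainable if and only if $1/p+1/q=1$.
In that case $8L(a^p/p+b^q/q)/(K+3)$ is attainable.
\item Let $C,\rho>0$, and let $E$ be attainable with
$E(a,b)\le CL(\rho a^2+b^2/\rho)/(2K+1)$ for all $a,b\in\R_+$. Then
\[
(\forall a,b\in\R_+)\quad E(a,b)\ge\frac{L\max\{\rho a^2,b^2/\rho\}}{C(2K+1)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) follows directly from Theorem~\ref{thm:young}.

(ii): Sufficiency follows from $ab\le a^p/p+b^q/q$. For necessity, insert
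$(a,b)=(t^{1/p},t^{1/q})$ in \eqref{eq:young}, and let $t\to0$ and $t\to\infty$.

(iii): By \eqref{eq:young},
$(2K+1)E(a,0)\ge L\sup_{b\ge0}(2ab-Cb^2/\rho)=L\rho a^2/C$. Likewise,
$(2K+1)E(0,b)\ge Lb^2/(C\rho)$. Now use the monotonicity of $E$.
\end{proof}

Part (iii) is the sense in which \eqref{eq:source} cannot be improved, for any $\rho$.
In the following two cases the factor $8$ disappears.

\begin{theorem}\label{thm:exact}
Let $\mu_1=\mu_2=0$ in Assumption~\ref{ass}.
\begin{enumerate}
\item Let $E$ be a finite error bound with $E(ta,tb)=t^2E(a,b)$ for all $t,a,b\in\R_+$.
Then $E$ is attainable if and only if $E(1,0)E(0,1)\ge L^2/(2K+1)^2$.
\item Let $R_1,R_2>0$ and $\Omega=[0,R_1]\times[0,R_2]$. Then
\[
\mathcal{E}(\Omega)=\frac{LR_1R_2}{2K+1}\qquad\text{and}\qquad
\mathcal{E}^{\rm ran}(\Omega)\ge\frac{LR_1R_2}{4K+1}.
\]
\end{enumerate}
In both cases the upper bound is attained by \eqref{eq:alg1} and \eqref{eq:v}, after
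rescaling.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:value} and Remark~\ref{rem:model}(ii), for every $\rho>0$ the
rescaled algorithm attains the bound
\[
E_\rho(a,b):=\frac{L}{2K+1}\max\{\rho a^2,b^2/\rho\}.
\]

(i): Here \eqref{eq:young} reads $E(1,0)a^2+E(0,1)b^2\ge2Lab/(2K+1)$, which is
equivalent to the stated condition. So the condition is necessary. If it holds, then
$\rho:=(2K+1)E(1,0)/L$ gives $E_\rho(a,b)\le\max\{E(a,0),E(0,b)\}\le E(a,b)$.

(ii): The lower bounds follow from Theorem~\ref{thm:young}(i) and (ii) at
$(a,b)=(R_1,R_2)$. For the upper bound take $\rho=R_2/R_1$.
\end{proof}

\subsection{Linear Rates under Strongly Convex Assumptions}\label{sec:strong}

\begin{theorem}\label{thm:strong}
Let $\mu_1,\mu_2>0$ in Assumption~\ref{ass}, let $D>0$, and set
\[
\omega:=\arsinh\frac{\sqrt{\mu_1\mu_2}}L,\qquad
\Omega:=\{(a,b)\in\R_+^2:\mu_1a^2+\mu_2b^2\le D\}.
\]
Then
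\[
\frac{D}{2\sinh((2K+1)\omega)}\le\mathcal{E}(\Omega)\le\frac{5D}{\sinh((2K+1)\omega)}
\qquad\text{and}\qquad
\mathcal{E}^{\rm ran}(\Omega)\ge\frac{D}{2\sinh((4K+1)\omega)}.
\]
The upper bound is achieved by at most two runs of \eqref{eq:alg}.
\end{theorem}

\begin{proof}
Apply Remark~\ref{rem:model}(ii) with $\rho=\sqrt{\mu_1/\mu_2}$. This divides both $D$
and the errors by $L$. So we may assume that $L=1$ and $\mu_1=\mu_2=\mu=\sinh\omega$.

\emph{Lower bounds.} Let $\lambda>0$ and $\beta:=\lambda\cosh(\omega)\cosh(n\omega)$. In
\eqref{eq:F} take $h_1(s)=h_2(s)=-\beta s$. The saddle-point of $F_\pm$ is its
stationary point, that is, the solution of
\[
\mu\zeta_0+\zeta_1=2\beta,\qquad
\zeta_{j+1}+2\mu\zeta_j-\zeta_{j-1}=0\quad(0<j<n),\qquad
\zeta_{n-1}-\mu\zeta_n=\mp2\beta.
\]
The recurrence has the characteristic roots $e^{-\omega}$ and $-e^{\omega}$. Using
$e^{-\omega}+\mu=e^{\omega}-\mu=\cosh\omega$ in the two boundary equations, we obtain
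\[
\zeta_j^\pm=\lambda(e^{n\omega}\mp1)e^{-j\omega}
-\lambda(-1)^j(e^{-n\omega}\pm1)e^{j\omega}.
\]
In particular,
\[
\zeta_0^\pm=2\lambda(\sinh(n\omega)\mp1),\qquad
\pm\zeta_n^\pm=2\lambda(\sinh(n\omega)\pm1).
\]
Pairing each partial gradient of $F_\pm$ with its own variable gives
\[
\mu\abs{\zeta^\pm}_x^2+\Psi(\zeta^\pm)=\beta\zeta_0^\pm,\qquad
\mu\abs{\zeta^\pm}_y^2-\Psi(\zeta^\pm)=\pm\beta\zeta_n^\pm.
\]
Hence
\[
\mu\abs{\zeta^\pm}_x^2+\mu\abs{\zeta^\pm}_y^2=4\beta\lambda\sinh(n\omega),\qquad
F_\pm(\zeta^\pm)=\tfrac12\beta(-\zeta_0^\pm\pm\zeta_n^\pm)=\pm2\beta\lambda.
\]
Choose $\lambda$ so that $4\beta\lambda\sinh(n\omega)=D$. The two values then differ by
$D/\sinh(n\omega)$, and Lemma~\ref{lem:hard} yields both lower bounds.

\emph{Upper bound.} Let $n=2K+1$ and $\theta:=e^{-2\omega}$. Since
$\mu\norm{z^*}^2\le D$ and
\[
\frac{\mu}{\sinh(n\omega)}=\theta^K\frac{1-\theta}{1-\theta^n}
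\ge\theta^K\max\Big\{1-\theta,\frac1n\Big\},
\]
it suffices to achieve the error $5\theta^K\max\{1-\theta,1/n\}\norm{z^*}^2$.

For $0\le m<K$, consider the following method. Compute $z^{K-m-1}$ by \eqref{eq:alg}
with $\kappa=e^{-\omega}$. Spend one call to move the origin there, as in
Remark~\ref{rem:model}(iii). Use the remaining $m$ calls to compute the estimate $v_m$
for the translated problem. By Propositions~\ref{prop:value} and~\ref{prop:contract},
the error is at most
\begin{equation}\label{eq:restart}
\frac{4\theta^K}{(1+\theta)(2m+1)\theta^m}\norm{z^*}^2.
\end{equation}
For $m=K$, the estimate $v_K$ of the original problem also satisfies
\eqref{eq:restart}.

Now let $m$ maximize $(2j+1)\theta^j$ over $j\in\N$. Averaging with the weights
$(1-\theta)\theta^j$ shows that
\[
(2m+1)\theta^m\ge(1-\theta)\sum_{j\in\N}(2j+1)\theta^{2j}
=\frac{1+\theta^2}{(1+\theta)(1-\theta^2)}\ge\frac4{5(1-\theta^2)},
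\]
where the last step uses $5\theta^2-4\theta+1>0$. If $m\le K$, then \eqref{eq:restart}
is at most $5\theta^K(1-\theta)\norm{z^*}^2$, as required.

Suppose that $m>K$. The ratio $\theta(2j+3)/(2j+1)$ of consecutive terms decreases in
$j$ and is at least $1$ at $j=m-1$. So it is at least $1$ at $j=K$, and
$\theta^{-K}\le(1+2/n)^K\le e$. In this case $v_K$ has error at most
$\norm{z^*}^2/n\le e\,\theta^K\norm{z^*}^2/n$, which completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:strong} shows that the best deterministic linear factor for the saddle
value is $\exp(-2\arsinh(\sqrt{\mu_1\mu_2}/L))$ per call. The factor in
\cite[Theorem~3.14]{HOuyang} is $\vartheta=1/(1+\sigma\min\{\mu_1,\mu_2\})$, where
$\sigma$ is the step size. For bilinear couplings, the hypotheses of that theorem ask for
$\beta,\gamma>0$ such that
\[
\sigma L(\vartheta\beta+1/\gamma)<1\quad\text{and}\quad
\sigma L(\vartheta\gamma+1/\beta)<1.
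\]
The product of the two brackets is at least $4\vartheta$, and both equal
$2\sqrt\vartheta$ when $\beta=\gamma=\vartheta^{-1/2}$. So the hypotheses can be met
exactly when $2\sigma L\sqrt\vartheta<1$, that is, when
\[
\vartheta>\exp\Big(-2\arsinh\frac{\min\{\mu_1,\mu_2\}}{4L}\Big).
\]
For $\mu_1=\mu_2\ll L$, the optimal exponent is thus asymptotically four times the best
one in \cite{HOuyang}.

We do not know the smallest factors that can replace $8$ in Theorem~\ref{thm:young} and
$5$ in Theorem~\ref{thm:strong}. Nor do we know whether randomized methods can use any
of the room between $2K+1$ and $4K+1$.
\end{remark}

\end{document}
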